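\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Optimal Update Thresholds for a Sensor with Bernoulli Harvests and Backup Energy at All but a Bounded Number of Battery Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor sends status updates over a memoryless erasure channel with instantaneous feedback. It stores Bernoulli energy arrivals in a battery of size $B$, and it can buy backup energy at a fixed price when the battery is empty. Wang, Peng, Chen and Zhou showed that the long-run sum of Age of Information (AoI) and energy cost is minimized by using some age threshold at each battery level. We determine these thresholds. They are nonincreasing in the battery level, and an explicit rule gives their exact values at all but $O(1)$ of the $B+1$ levels, where the constant depends on the other parameters but not on $B$. The result covers all erasure and harvesting probabilities in $(0,1)$ and all prices. It holds for AoI and for every positive, nondecreasing, unbounded age penalty that meets a growth condition. When backup energy is cheap, one threshold serves all but $O(1)$ levels. When it is expensive, at most two consecutive thresholds do, and the switch occurs at an explicit fraction of $B$ that depends on neither the price nor the penalty. The exception is a discrete set of harvesting rates, at which one threshold serves the battery apart from at most two layers of logarithmic width. We also find these widths up to $O(1)$.
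\end{abstract}

\section{Introduction}

A remote monitor is useful only while its data are recent. The Age of Information (AoI), the time since the newest delivered sample was taken, measures this requirement \cite{kaul}. Keeping the age low takes energy. Harvested energy is free, but it arrives at random and only a limited amount can be stored. A backup supply is always available, but it must be paid for. A sensor with both supplies has to decide how old the monitor's data may become before an update is worth its energy.

Wang, Peng, Chen and Zhou \cite{wang} (see also the journal version \cite{wangj}) posed this problem for an erasure channel. Their main theorem states that each battery level $q$ has a threshold $\Delta_q$ such that the optimal policy transmits exactly when the age is at least $\Delta_q$. The theorem does not give the values of the $B+1$ thresholds or any relation between them, and they are left to value iteration.

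In this paper we identify the optimal thresholds at all but a bounded number of battery levels. The bound does not depend on $B$, although it depends on the other parameters. We keep the channel and energy model of \cite{wang} and allow nonlinear age penalties of moderate growth. For example, take erasure probability $0.2$, harvesting probability $0.5$ and price $20$, as in the simulations of \cite{wang}. Apart from $O(1)$ levels, the optimal threshold is then $3$ below the level $\alpha B$ and $2$ above it, where $\alpha=0.336\ldots$ is given in closed form. This is a statement about the exactly optimal policy, including its actions at levels that are seldom visited.

Related work includes \cite{bacinoglu,arafa,arafafb,feng,ceran,kadota,tripathi,srivastava}. For a lossless channel with Poisson harvests and no backup, threshold policies for finite batteries are studied in \cite{bacinoglu,arafa}. In particular, \cite{bacinoglu} proves that the thresholds are monotone in the battery level and computes them for $B\le4$. With erasures and feedback, optimal policies are known for a unit battery \cite{arafafb} and an infinite battery \cite{feng}. If the battery is replaced by a constraint on the average number of transmissions, a randomized threshold is optimal \cite{ceran}. If it is replaced by a charge per transmission, the optimal threshold is described by the Whittle index of \cite{kadota,tripathi}, which we use below. The idea of steering a large battery away from both of its ends appears in \cite{srivastava} as a way to design nearly optimal policies. To our knowledge, no earlier work identifies the exactly optimal thresholds as $B$ grows.

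\section{System Model and Problem Formulation}

\subsection{System Model Overview}
In slot $t=0,1,\dots$ the sensor either transmits a fresh sample ($a[t]=1$) or idles ($a[t]=0$). Each transmission is erased independently with probability $p\in(0,1)$, and we write $s=1-p$. The sensor learns the outcome before the next slot.

\subsection{Age of Information}
The age $\Delta[t]\in\{1,2,\dots\}$ satisfies $\Delta[t+1]=1$ after a delivery and $\Delta[t+1]=\Delta[t]+1$ otherwise. A slot with age $\Delta$ incurs the penalty $f(\Delta)$. We assume throughout that $f$ is positive, nondecreasing and unbounded, and that
\begin{equation}\label{growth}
\varphi(n):=s\sum_{i\ge0}p^if(n+i)\qquad\text{satisfies}\qquad \sup_{n\ge 1}\frac{\varphi(n)}{f(n)}<\infty .
\end{equation}
This includes $f(n)=n^\gamma$ for $\gamma>0$, $f(n)=\ln(1+n)$, and $f(n)=\beta^n$ for $1<\beta<1/p$. The case treated in \cite{wang} is $f(n)=n$. Since $\varphi(n)=sf(n)+p\varphi(n+1)$ and $f$ is unbounded,
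\begin{equation}\label{sigma}
\sigma(n):=\frac{\varphi(n+1)-\varphi(n)}{s}=f(n+1)-f(n)+p\,\sigma(n+1)>0 .
\end{equation}

\subsection{Description of Energy Supply}
A transmission uses one energy unit. The harvests $b[t]\in\{0,1\}$ are i.i.d.\ with mean $\lambda\in(0,1)$ and are independent of the channel. The battery has capacity $B\ge2$, and its level evolves as
\[
q[t+1]=\min\{(q[t]-a[t])^++b[t],\,B\}.
\]
A transmission made with $q[t]=0$ draws on the backup supply and costs $c\ge0$. In the notation of \cite{wang}, $c=\omega C_r$.

\subsection{Problem Formulation}
Over all causal, possibly randomized, policies we minimize
\begin{equation}\label{problem}
\limsup_{T\to\infty}\frac1T\,\E\sum_{t=0}^{T-1}\Big(f(\Delta[t])+c\,a[t]\,\mathbf 1\{q[t]=0\}\Big).
\end{equation}
The constants in $O(\cdot)$ depend only on $p,\lambda,c$ and $f$, and never on $B$ or on a battery level. For nonnegative quantities, $X\asymp Y$ means $X=O(Y)$ and $Y=O(X)$.

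\section{Optimal Policy Analysis}

We first write the Bellman equation. Four lemmas then describe the value of one stored energy unit, and the thresholds follow from this description.

\subsection{Markov Decision Process Formulation}
The state is $(\Delta,q)$ with $\Delta\ge1$ and $0\le q\le B$. Given a function $V$ of the state, put
\[
W(\Delta,q)=(1-\lambda)V(\Delta,q)+\lambda V(\Delta,\min\{q+1,B\}),\qquad W(\Delta,-1)=W(\Delta,0)+c .
\]
The artificial level $-1$ accounts for a purchase. For every $0\le q\le B$, the state-action values are
\[
Q(\Delta,q,0)=f(\Delta)+W(\Delta+1,q),\qquad
Q(\Delta,q,1)=f(\Delta)+pW(\Delta+1,q-1)+sW(1,q-1).
\]
The Bellman equation is
\begin{equation}\label{bellman}
g+V(\Delta,q)=\min_{a\in\{0,1\}}Q(\Delta,q,a).
\end{equation}
The policy $\pi^\star$ takes a minimizing action and transmits in case of a tie. We use the differences
\[
\delta(\Delta,q)=V(\Delta+1,q)-V(\Delta,q),\qquad M(\Delta,q)=V(\Delta,q-1)-V(\Delta,q),\qquad M(\Delta,B+1)=0 .
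\]
Thus $M(\Delta,q)$ is the value of the $q$th stored unit, for $1\le q\le B$.

\subsection{Structure Analysis of Optimal Policy}
Let $N=\min\{n\ge1:\varphi(n+1)-\varphi(1)\ge c\}$. For AoI, $N=\max\{1,\lceil c\rceil\}$.

\begin{lemma}\label{L1}
Equation \eqref{bellman} has exactly one solution $(g,V)$ with $V(1,0)=0$ and $V(\Delta,q)-\varphi(\Delta)/s$ bounded. From every initial state, $g$ is the minimum of \eqref{problem} and $\pi^\star$ attains it. For all $\Delta\ge1$,
\begin{align}
&0\le M(\Delta,q)\le M(\Delta+1,q)\le c, &&1\le q\le B,\label{P1}\\
&M(\Delta,q+1)\le pM(\Delta,q)+sM(1,q), &&1\le q\le B,\label{P2}\\
&\delta(\Delta,q)\ge p\,\delta(\Delta,q-1), &&1\le q\le B,\label{P3}\\
&\delta(\Delta,q)\ge\sigma(\Delta),\ \text{with equality if }\Delta\ge N, &&0\le q\le B.\label{P4}
\end{align}
There are integers $N\ge\Delta_0\ge\Delta_1\ge\dots\ge\Delta_B\ge1$ such that $\pi^\star(\Delta,q)=1$ exactly when $\Delta\ge\Delta_q$.
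\end{lemma}
\begin{IEEEproof}
See Appendix \ref{A1}.
\end{IEEEproof}

For AoI, inequality \eqref{P3} is from \cite[Lemma 2]{wang}. Passing such inequalities through the Bellman operator is a standard method \cite{koole}. Because the thresholds are monotone, the policy is determined by the counts
\[
n_j=\#\{q\in\{0,\dots,B\}:\Delta_q=j\},
\]
and our task is to find them.

We compare each level with a sensor that always uses the threshold $j$. That sensor has transmission rate $\rho_j$, stationary age distribution $\mu_j$ and mean penalty $A_j$, where
\[
\rho_j=\frac1{p+sj},\qquad \mu_j(\Delta)=s\rho_j\,p^{(\Delta-j)^+},\qquad A_j=\sum_{\Delta\ge1}\mu_j(\Delta)f(\Delta).
\]
Define $w_0=0$ and
\begin{equation}\label{index}
w_j=\sum_{i=1}^j(p+si)\big(\varphi(i+1)-\varphi(i)\big),\qquad \Lambda_j(w)=A_j+(\rho_j-\lambda)w,\qquad D(w)=\min_{j\ge1}\Lambda_j(w).
\end{equation}
The numbers $w_j$ are the Whittle indices of \cite{kadota,tripathi}. They increase strictly to infinity, and $w_j=j+sj(j-1)/2$ for AoI. From $A_1=\varphi(1)$ and $A_{j+1}/\rho_{j+1}-A_j/\rho_j=s\varphi(j+1)$, induction gives $w_j=(\varphi(j+1)-A_j)/\rho_j$, and hence
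\begin{equation}\label{cross}
\Lambda_{j+1}(w)-\Lambda_j(w)=(\rho_j-\rho_{j+1})(w_j-w).
\end{equation}
So for $w\ge0$ we have $D(w)=\Lambda_j(w)$ exactly when $w\in[w_{j-1},w_j]$. On this interval $D$ has slope $\rho_j-\lambda\in(-1,1)$. Put
\[
D^*=\max_{0\le w\le c}D(w),\qquad e(j,w)=[\Lambda_j(w)-D(w)]+[D^*-D(w)],\qquad e_j=\min_{0\le w\le c}e(j,w).
\]
Both brackets are nonnegative on $[0,c]$. Therefore $e_j=0$ exactly when $[w_{j-1},w_j]$ contains a maximizer of $D$ on $[0,c]$.

By Lemma \ref{L1}, $M$ is nondecreasing in $\Delta$, constant for $\Delta\ge N$, and nonincreasing in $q$. Its extreme values on level $q$ are $x_q=M(1,q)$ and $y_q=M(N,q)$. With $y_0=c$, define
\[
d_q=y_q-y_{q+1},\qquad \varepsilon_q=y_q-x_{q+1},\qquad 0\le q\le B .
\]
Then $0\le d_q\le\varepsilon_q$ and $\sum_{q=0}^Bd_q=c$. Finally, let
\begin{equation}\label{hk}
h=\min\{j\ge1:w_j\ge c\},\qquad k=\min\{j\ge1:\rho_j\le\lambda\}\ \ge2 .
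\end{equation}
Here $h$ is the best threshold for a sensor that buys all its energy, and $k$ is the smallest threshold that the harvest can sustain.

The next lemma bounds the number of levels with an unsuitable threshold. Its proof adds up losses over battery levels, much as turnpike arguments add them up over time \cite{mckenzie}.

\begin{lemma}\label{L2}
We have $\Delta_0\ge h$, and $e(\Delta_q,y_q)\le3\varepsilon_q$ for $0\le q\le B$. Moreover, for every $B$,
\begin{equation}\label{turnpike}
\sum_{j=1}^N e_jn_j\le3c\,(1+1/s).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{A2}.
\end{IEEEproof}

It remains to divide the battery among the thresholds with $e_j=0$. For $j\ge2$, let $\xi_j$ be $\mathrm{Binomial}(1,\lambda)$ with probability $p$ and $\mathrm{Binomial}(j,\lambda)$ with probability $s$. Let $z_j$ be the unique positive root of
\begin{equation}\label{root}
\sum_{i=1}^{j-1}\Pr\{\xi_j>i\}\,z^i=\Pr\{\xi_j=0\}.
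\end{equation}
It depends only on $j$, $p$ and $\lambda$. At $z=1$, the left side minus the right side equals $\E\xi_j-1=\lambda/\rho_j-1$. Hence $z_j-1$ has the sign of $\rho_j-\lambda$. For an integer $q$, let $\hat q$ be the point of $\{1,\dots,B-1\}$ nearest to $q$.

\begin{lemma}\label{L3}
Suppose $c>w_1$.
\begin{enumerate}
\item[(a)] $\Delta_{B-1}\ge2$ and $y_1=c$.
\item[(b)] For $1\le q\le B-1$ we have $d_q>0$, $\varepsilon_q\asymp d_q$ and
\begin{equation}\label{product}
d_q\asymp d_1\prod_{i=1}^qz_{\Delta_i}.
\end{equation}
If $\Delta_B\ge2$, then also $d_B=O(d_{B-1})$.
\item[(c)] For $0\le q\le B$ we have $e(\Delta_q,y_{\hat q})=O(d_{\hat q})$. In particular, $\Delta_q=j$ implies
\begin{equation}\label{window}
w_{j-1}-O(d_{\hat q})\le y_{\hat q}\le w_j+O(d_{\hat q}).
\end{equation}
\item[(d)] If $D(c)<D^*$, then $d_1\asymp1$. If $e_1>0$, then $d_{B-1}\asymp1$.
\end{enumerate}
\end{lemma}
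\begin{IEEEproof}
See Appendix \ref{A3}.
\end{IEEEproof}

The product formula \eqref{product} is the main tool. It is an analogue of the classical formula for the increments of a harmonic function of a birth--death chain. The last lemma treats prices that equal an index.

\begin{lemma}\label{L4}
If $c=w_j$ for some $j\ge1$, then $n_{j+1}=O(1)$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{A4}.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{T1}
Let $p,\lambda\in(0,1)$, $c\ge0$ and $B\ge2$. Let $f$ be positive, nondecreasing and unbounded, and let it satisfy \eqref{growth}. The optimal policy $\pi^\star$ has thresholds $N\ge\Delta_0\ge\dots\ge\Delta_B\ge1$ with $\Delta_0\ge h$. The number $n_j$ of levels with threshold $j$ is as follows, with error terms independent of $B$. In each case, the threshold values not listed occupy $O(1)$ levels in total.
\begin{enumerate}
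\item If $c\le w_{k-1}$, then $n_h=B+O(1)$. If also $c\ne w_h$, there is a constant $K$ independent of $B$ such that $\Delta_q=h$ for all $0\le q\le B-K$.
\item If $c>w_{k-1}$ and $\rho_k<\lambda$, then
\[
n_k=\alpha B+O(1),\qquad n_{k-1}=(1-\alpha)B+O(1),\qquad
\alpha=\begin{cases}\dfrac{\ln z_{k-1}}{\ln z_{k-1}-\ln z_k},&k\ge3,\\[2mm] 1,&k=2.\end{cases}
\]
\item If $c>w_{k-1}$ and $\rho_k=\lambda$, then $n_k=B-n_{k+1}-n_{k-1}+O(1)$, where
\[
n_{k+1}=\begin{cases}\dfrac{\ln B}{\ln(1/z_{k+1})}+O(1),&c>w_k,\\[2mm] O(1),&c\le w_k,\end{cases}
\qquad
n_{k-1}=\begin{cases}\dfrac{\ln B}{\ln z_{k-1}}+O(1),&k\ge3,\\[2mm] 0\text{ or }1,&k=2.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Optimality, monotonicity and the bounds on $\Delta_0$ come from Lemmas \ref{L1} and \ref{L2}. Since $N$ does not depend on $B$, inequality \eqref{turnpike} shows that the thresholds with $e_j>0$ occupy $O(1)$ levels in total. The function $D$ is strictly increasing on $[0,w_{k-1}]$, has slope $\rho_k-\lambda\le0$ on $[w_{k-1},w_k]$, and is strictly decreasing afterwards.

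\textbf{Case 1.} Let $c\le w_{k-1}$, so that $h<k$. The only maximizer of $D$ on $[0,c]$ is $c$. Thus $e_j=0$ only for $j=h$ and, when $c=w_h$, for $j=h+1$. Lemma \ref{L4} disposes of the latter value, so $n_h=B+O(1)$.

Now let $c<w_h$. If $h=1$, then $N=1$ and every threshold is $1$. If $h\ge2$, then $c>w_1$ and $z_h>1$. By \eqref{product}, $d_1z_h^B\asymp d_{B-1}\le c$, so $d_1=O(z_h^{-B})$. If $\Delta_0>h$, then \eqref{window} gives $c=y_1\ge w_h-O(d_1)$, which is false for large $B$. Hence $\Delta_0=h$ for large $B$, and the $n_h$ levels with threshold $h$ are the lowest ones. The finitely many remaining values of $B$ are covered by enlarging $K$.

\textbf{Case 2.} Let $c>w_{k-1}$ and $\rho_k<\lambda$. The only maximizer is $w_{k-1}$, so
\begin{equation}\label{total}
n_k+n_{k-1}=B+O(1).
\end{equation}
If $k=2$, then $n_1\le1$ by Lemma \ref{L3}(a), and the claim follows. If $k\ge3$, then $D(c)<D^*$ and $e_1>0$, so $d_1\asymp1\asymp d_{B-1}$ by Lemma \ref{L3}(d). Formula \eqref{product} at $q=B-1$ gives
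\[
n_k\ln z_k+n_{k-1}\ln z_{k-1}=O(1).
\]
Since $z_k<1<z_{k-1}$, this equation and \eqref{total} yield the stated counts.

\textbf{Case 3.} Let $c>w_{k-1}$ and $\rho_k=\lambda$. The maximizers form the interval $[w_{k-1},\min\{c,w_k\}]$. Hence $n_{k+1}+n_k+n_{k-1}=B+O(1)$, and $z_{k+1}<z_k=1$. Put
\[
\ell=\#\{q:\Delta_q>k\},\qquad r=\#\{q:\Delta_q\ge k\},\qquad q_1=\widehat{\ell-1},\qquad q_2=\hat r,\qquad I=d_{q_1}.
\]
Every level strictly between $q_1$ and $q_2$ has threshold $k$, and $q_2-q_1+1\asymp n_k+1$. By \eqref{product}, $d_q\asymp I$ for $q_1\le q\le q_2$. Since the $d_q$ sum to $c$, we get $(n_k+1)I=O(1)$.

For the reverse bound, we claim that
\[
y_{q_1}\ge\min\{c,w_k\}-O(I),\qquad y_{q_2}\le w_{k-1}+O(I).
\]
If $\ell=0$, the first inequality holds because $y_1=c$. Otherwise $\Delta_{\ell-1}\ge k+1$, and it follows from \eqref{window}. If $r\le B$, then $\Delta_r\le k-1$, and the second inequality follows from \eqref{window}. If $r=B+1$, then $\Delta_B\ge2$, so $y_{q_2}=d_{B-1}+d_B=O(I)$ by Lemma \ref{L3}(b). This proves the claim. Subtracting the two inequalities,
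\[
0<\min\{c,w_k\}-w_{k-1}\le y_{q_1}-y_{q_2}+O(I)=O\big((n_k+1)I\big).
\]
Therefore $I\asymp1/(n_k+1)$.

If $c>w_k$, then $D(c)<D^*$ and $d_1\asymp1$. Formula \eqref{product} at $q_1$ gives
\begin{equation}\label{low}
z_{k+1}^{\,n_{k+1}}\asymp\frac1{n_k+1}.
\end{equation}
If $c<w_k$, then $e_{k+1}>0$, and if $c=w_k$, then Lemma \ref{L4} applies. In both situations $n_{k+1}=O(1)$.

If $k\ge3$, then $e_1>0$, so $1\asymp d_{B-1}\asymp Iz_{k-1}^{\,n_{k-1}}$. That is,
\begin{equation}\label{high}
z_{k-1}^{\,n_{k-1}}\asymp n_k+1 .
\end{equation}
If $k=2$, then $n_1\le1$ by Lemma \ref{L3}(a).

In every situation $n_{k+1}+n_{k-1}=O(\ln B)$, so $\ln(n_k+1)=\ln B+O(1)$. Taking logarithms in \eqref{low} and \eqref{high} completes the proof.
\end{IEEEproof}

Theorem \ref{T1} gives a direct procedure. Compute $h$ and $k$ from \eqref{hk}, solve at most two of the equations \eqref{root}, and assign the thresholds in decreasing order, from the empty battery upward, with the stated counts. The result agrees with $\pi^\star$ at all but $O(1)$ levels. Since the policy is determined by $n_1,\dots,n_N$, the number of remaining candidates for $\pi^\star$ is bounded independently of $B$. Exceptional levels cannot be excluded altogether: if $c>w_{k+1}$, then $\Delta_0\ge h\ge k+2$ for every $B$.

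\section{Numerical Result}

Table \ref{tab} evaluates Theorem \ref{T1} for AoI at the price $c=20$ used in \cite{wang}. The entries come from \eqref{index}, \eqref{hk} and \eqref{root}, and no simulation is involved. In the last row, $z_4\approx0.621$ is the positive root of $z^3+5z^2+11z=9$.

\begin{table}[h]
\centering
\caption{Optimal thresholds for $f(n)=n$ and $c=20$, apart from $O(1)$ levels (decimals are rounded)}
\label{tab}
\begin{tabular}{cccll}
\hline
$p$&$\lambda$&Case&Constants&Thresholds\\
\hline
$0.2$&$0.1$&1&$k=13$, $h=7$&$7$\\
$0.2$&$0.5$&2&$k=3$, $z_2=3/2$, $z_3=\sqrt6-2$&$3$ on the lowest $0.336\,B$ levels, $2$ on the rest\\
$0.2$&$0.8$&2&$k=2$&$2$\\
$0.5$&$0.5$&3&$k=3$, $z_2=3$, $z_4\approx0.621$&$4$ on the lowest $2.10\ln B$ levels, $2$ on the highest $0.91\ln B$, $3$ between\\
\hline
\end{tabular}
\end{table}

The second row is the same for every price $c>w_2=2.8$, and for every other admissible penalty with $c>w_2$. The third row illustrates Lemma \ref{L3}(a). However close $\lambda<1$ is to $1$, once $c>w_1$ the optimal policy can transmit at age $1$ only when the battery is full. We have not optimized the $O(1)$ terms, so the table is not a level-by-level prediction for a small battery.

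\section{Conclusion}

For a sensor with Bernoulli harvests, a memoryless erasure channel and backup energy at a fixed price, we have determined the optimal age thresholds at all but a bounded number of battery levels. The answer depends on the indices $w_j$ and on the roots of at most two explicit polynomials. The exact values at the remaining levels, and the case of correlated harvests, are not settled here.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{wang} L. Wang, F. Peng, X. Chen, and S. Zhou, ``Optimal update for energy harvesting sensor with reliable backup energy,'' arXiv:2201.01686, 2022.
\bibitem{wangj} L. Wang, F. Peng, X. Chen, and S. Zhou, ``Optimal information update for energy harvesting sensor with reliable backup energy,'' \emph{Entropy}, vol. 24, 2022.
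\bibitem{bacinoglu} B. T. Bacinoglu, Y. Sun, E. Uysal, and V. Mutlu, ``Optimal status updating with a finite-battery energy harvesting source,'' arXiv:1905.06679, 2019.
\bibitem{arafa} A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, ``Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 1, pp. 534--556, 2020.
\bibitem{arafafb} A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, ``Using erasure feedback for online timely updating with an energy harvesting sensor,'' arXiv:1901.08577, 2019.
\bibitem{feng} S. Feng and J. Yang, ``Age of information minimization for an energy harvesting source with updating erasures: With and without feedback,'' arXiv:1808.05141, 2018.
\bibitem{ceran} E. T. Ceran, D. G\"und\"uz, and A. Gy\"orgy, ``Average age of information with hybrid ARQ under a resource constraint,'' arXiv:1710.04971, 2017.
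\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 26, no. 6, pp. 2637--2650, 2018.
\bibitem{tripathi} V. Tripathi and E. Modiano, ``A Whittle index approach to minimizing functions of age of information,'' arXiv:1908.10438, 2019.
\bibitem{srivastava} R. Srivastava and C. E. Koksal, ``Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage,'' arXiv:1009.0569, 2010.
\bibitem{koole} G. Koole, ``Monotonicity in Markov reward and decision chains: Theory and applications,'' \emph{Found. Trends Stoch. Syst.}, vol. 1, no. 1, 2007.
\bibitem{mckenzie} L. W. McKenzie, ``Turnpike theory,'' \emph{Econometrica}, vol. 44, no. 5, 1976.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma \ref{L1}}\label{A1}

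Let $\mathcal V$ be the set of functions $V$ with $V(1,0)=0$ that satisfy \eqref{P1}--\eqref{P4} and
\begin{equation}\label{P5}
\delta(\Delta,q)\le f(N)-f(\Delta)+\sigma(N),\qquad \Delta\le N,\quad 0\le q\le B .
\end{equation}
By \eqref{P4}, such a function is determined by its values at ages $\Delta\le N$. So $\mathcal V$ is a compact convex subset of a finite-dimensional affine space. By \eqref{sigma}, it contains $(\varphi(\Delta)-\varphi(1))/s$.

\emph{Step 1: minimizing actions.} Fix $V\in\mathcal V$ and define
\begin{align*}
m(\Delta,q)&=W(\Delta,q-1)-W(\Delta,q),& \bar m(\Delta,q)&=p\,m(\Delta+1,q)+s\,m(1,q),\\
\bar\delta(\Delta,q)&=W(\Delta+1,q)-W(\Delta,q),& J(\Delta,q)&=s\,[W(\Delta+1,q)-W(1,q)].
\end{align*}
Then $m(\Delta,0)=c$, and $m(\Delta,q)=(1-\lambda)M(\Delta,q)+\lambda M(\Delta,q+1)$ for $1\le q\le B$. Also $\bar\delta(\Delta,-1)=\bar\delta(\Delta,0)$. Averaging over the harvest shows that $m$ satisfies \eqref{P1}, and that $\bar\delta$ satisfies \eqref{P3}, \eqref{P4} and \eqref{P5}, for all $0\le q\le B$. Furthermore,
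\begin{equation}\label{order}
m(\Delta+1,q)\le\bar m(\Delta,q-1),\qquad 1\le q\le B .
\end{equation}
For $q=1$ the right side is $c$. For $q\ge2$, this is the average of \eqref{P2} over the levels $q-1$ and $q$.

The advantage of transmitting, $H(\Delta,q)=Q(\Delta,q,0)-Q(\Delta,q,1)$, can be written in two ways:
\begin{equation}\label{H}
H(\Delta,q)=J(\Delta,q)-\bar m(\Delta,q)=J(\Delta,q-1)-m(\Delta+1,q).
\end{equation}
Consequently,
\begin{align}
H(\Delta+1,q)-H(\Delta,q)&=\bar\delta(\Delta+1,q)-p\,\bar\delta(\Delta+1,q-1)\ge0,\nonumber\\
H(\Delta,q+1)-H(\Delta,q)&=\bar m(\Delta,q)-m(\Delta+1,q+1)\ge0.\label{Hq}
\end{align}
For $\Delta\ge N$, \eqref{P4} gives $J(\Delta,q)\ge\varphi(\Delta+1)-\varphi(1)\ge c$, so $H(\Delta,q)\ge0$. Thus the set $\{H\ge0\}$ is described by nonincreasing thresholds that are at most $N$.

\emph{Step 2: invariance.} Let $V'=\min_aQ=Q(\cdot,\cdot,0)-H^+$, with differences $M'$ and $\delta'$. By \eqref{H},
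\[
M'(\Delta,q)=m(\Delta+1,q)+\big(J(\Delta,q-1)-m(\Delta+1,q)\big)^+-\big(J(\Delta,q-1)-\bar m(\Delta,q-1)\big)^+ .
\]
In view of \eqref{order}, this says that for $1\le q\le B$,
\begin{equation}\label{clamp}
M'(\Delta,q)\ \text{is the point of}\ \big[m(\Delta+1,q),\ \bar m(\Delta,q-1)\big]\ \text{nearest to}\ J(\Delta,q-1).
\end{equation}
Both endpoints lie in $[0,c]$, and the endpoints and $J$ are nondecreasing in $\Delta$. So $M'$ satisfies \eqref{P1}. For $1\le q<B$,
\[
M'(\Delta,q+1)\le\bar m(\Delta,q)\le p\,m(\Delta+1,q)+s\,m(2,q)\le pM'(\Delta,q)+sM'(1,q).
\]
This is \eqref{P2}, which is trivial for $q=B$.

A difference of two minima lies between the smallest and the largest termwise difference. Hence
\[
p\,\bar\delta(\Delta+1,q-1)\le\delta'(\Delta,q)-[f(\Delta+1)-f(\Delta)]\le\bar\delta(\Delta+1,q).
\]
The lower bound at $q$ and the upper bound at $q-1$ give \eqref{P3}. The lower bound is an equality for $\Delta\ge N$ by Step 1, so together with \eqref{sigma} it gives \eqref{P4}. The upper bound gives \eqref{P5} for $\Delta<N$, and \eqref{P4} gives it for $\Delta=N$.

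Thus the continuous map $V\mapsto V'-V'(1,0)$ sends $\mathcal V$ into itself. By Brouwer's theorem it has a fixed point, which solves \eqref{bellman} with $g=V'(1,0)$.

\emph{Step 3: optimality.} By \eqref{bellman}, the expected cost of any policy over $T$ slots is at least
\[
Tg+V(\Delta[0],q[0])-\E V(\Delta[T],q[T]),
\]
with equality for $\pi^\star$. Since $V$ is bounded below, $\pi^\star$ has average cost at most $g$. If a policy has finite average cost, then $\E f(\Delta[T])$ is bounded along a subsequence. By \eqref{growth}, so is $\E V(\Delta[T],q[T])$. The average cost of that policy is therefore at least $g$.

\emph{Step 4: uniqueness.} Let $\tilde V$ be another solution of the stated kind. Step 3 applies to it, so it has the same $g$. For either solution, $H(\Delta,q)-\varphi(\Delta+1)$ is bounded, so the minimizing policy transmits at all large ages. Under either policy, a sufficiently long run of slots with no harvest and no erasure leads from any state through $(1,0)$. That state is therefore reached almost surely. The bounded function $V-\tilde V$ gives a supermartingale under the policy of $V$ and a submartingale under the policy of $\tilde V$. Stopping at $(1,0)$ gives $V=\tilde V$.

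No step of this proof uses $\lambda>0$.

\subsection{Proof of Lemma \ref{L2}}\label{A2}

From now on $V$ is the solution in Lemma \ref{L1}. Fix $0\le q\le B$ and $j\ge1$, and put
\[
R_j(q)=\sum_{\Delta}\mu_j(\Delta)\Big[Q(\Delta,q,\mathbf 1\{\Delta\ge j\})-\min_aQ(\Delta,q,a)\Big].
\]
Then $R_j(q)\ge0$, with equality for $j=\Delta_q$. We have
\begin{align*}
Q(\Delta,q,1)&=f(\Delta)+\bar m(\Delta,q)+pW(\Delta+1,q)+sW(1,q),\\
\min_aQ(\Delta,q,a)&=g+W(\Delta,q)+\lambda M(\Delta,q+1).
\end{align*}
The function $W(\cdot,q)$ is $\mu_j$-integrable by \eqref{growth}, and $\mu_j$ is stationary under the threshold $j$. The terms containing $W$ therefore cancel in $R_j(q)$, which leaves
\begin{equation}\label{level}
g+R_j(q)=A_j-\lambda\sum_\Delta\mu_j(\Delta)M(\Delta,q+1)+\sum_{\Delta\ge j}\mu_j(\Delta)\,\bar m(\Delta,q).
\end{equation}
Both $M(\Delta,q+1)$ and $\bar m(\Delta,q)$ lie in $[x_{q+1},y_q]$, and $\sum_{\Delta\ge j}\mu_j(\Delta)=\rho_j$. So the right side lies between $\Lambda_j(y_q)-\rho_j\varepsilon_q$ and $\Lambda_j(y_q)+\lambda\varepsilon_q$, and
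\begin{equation}\label{approx}
\big|g+R_j(q)-\Lambda_j(y_q)\big|\le\varepsilon_q .
\end{equation}

We next show that $g\ge D^*$. Fix $w\in[0,c]$, and consider an auxiliary system with no harvest, an empty battery and price $w$. Lemma \ref{L1} and \eqref{level} hold for it. At $q=0$ they show that its optimal cost is $A_j+\rho_jw$ for some $j$, which is at least $D(w)+\lambda w$. The actions of $\pi^\star$ in the original system form a randomized policy for the auxiliary system, with the harvests as the source of randomness. In $T$ slots, $\pi^\star$ makes at most $B+\sum_{t<T}b[t]$ unpaid transmissions. Since $w\le c$, its average cost in the auxiliary system is at most $g+\lambda w$. Hence $g\ge D(w)$.

Combining this with \eqref{approx}, we obtain
\begin{equation}\label{two}
D^*\le g\le D(y_q)+\varepsilon_q,\qquad \Lambda_{\Delta_q}(y_q)\le g+\varepsilon_q .
\end{equation}
Thus $e(\Delta_q,y_q)\le3\varepsilon_q$. At $\Delta=N$, inequality \eqref{P2} reads
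\begin{equation}\label{spread}
s(y_q-x_q)\le d_q,\qquad 1\le q\le B .
\end{equation}
Since $\varepsilon_q=d_q+(y_{q+1}-x_{q+1})$, we get $\sum_{q=0}^B\varepsilon_q\le c+c/s$. This proves \eqref{turnpike}.

Finally, at $q=0$ the identity \eqref{level} reads $g+R_j(0)=\tilde A_j+\rho_jc$, where tildes refer to the penalty $\tilde f=f-\lambda M(\cdot,1)$. The derivation of \eqref{cross} is linear in the penalty, so it applies to $\tilde f$. For $j=\Delta_0$ it gives
\[
0\le R_{j+1}(0)=(\rho_j-\rho_{j+1})(\tilde w_j-c).
\]
Since $M(\cdot,1)$ is nondecreasing, $\tilde w_j\le w_j$. Hence $w_{\Delta_0}\ge c$, that is, $\Delta_0\ge h$.

\subsection{Proof of Lemma \ref{L3}}\label{A3}

\emph{Step 1: neighboring levels.} At the fixed point $M'=M$. So \eqref{H} and \eqref{clamp} give, for $1\le q\le B$,
\begin{equation}\label{Mrec}
M(\Delta,q)=m(\Delta+1,q)\ \text{ if }\Delta<\Delta_q,\qquad M(\Delta,q)=\bar m(\Delta,q-1)\ \text{ if }\Delta\ge\Delta_{q-1}.
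\end{equation}
Taking $\Delta=N$, we find $y_1=c$ and
\begin{equation}\label{yrec}
y_q=p(1-\lambda)y_{q-1}+p\lambda y_q+s(1-\lambda)x_{q-1}+s\lambda x_q,\qquad 2\le q\le B .
\end{equation}
The four values on the right lie in $[x_q,y_{q-1}]$. Bounding the last three below by $x_q$ gives $y_q-x_q\ge p(1-\lambda)\varepsilon_{q-1}$. Bounding the first three above by $y_{q-1}$ gives $d_{q-1}\ge s\lambda\varepsilon_{q-1}$. With \eqref{spread}, we obtain for $2\le q\le B$
\begin{equation}\label{near}
p(1-\lambda)\,d_{q-1}\le y_q-x_q\le d_q/s,\qquad s\lambda\,\varepsilon_{q-1}\le d_{q-1}\le\varepsilon_{q-1}.
\end{equation}
If $\Delta_q\ge2$, then $x_q=m(2,q)\le y_q-\lambda d_q$. Hence $\lambda d_q\le\varepsilon_{q-1}$, and
\begin{equation}\label{up}
s\lambda^2d_q\le d_{q-1}\qquad\text{if }2\le q\le B\text{ and }\Delta_q\ge2 .
\end{equation}

\emph{Step 2: part (a).} Suppose $\Delta_{B-1}=1$. Then $M(\Delta,B)=\bar m(\Delta,B-1)$ for all $\Delta$. This is an average of values that are at least $x_B$, and it gives weight $p\lambda>0$ to $M(\Delta+1,B)$. Starting from $M(1,B)=x_B$, induction gives $M(\Delta,B)=x_B$ for all $\Delta$, so $y_B=x_B$. By \eqref{near}, $d_{B-1}=\dots=d_1=0$ and $\varepsilon_{B-1}=0$. Thus $y_{B-1}=c$, and Lemma \ref{L2} gives $e(1,c)=0$. This forces $c\le w_1$, a contradiction.

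\emph{Step 3: positivity.} By (a), \eqref{near} and \eqref{up},
\begin{equation}\label{harnack}
d_q\asymp d_{q-1}\quad(2\le q\le B-1),\qquad \varepsilon_q\asymp d_q\quad(1\le q\le B-1),
\end{equation}
and $d_B=O(d_{B-1})$ if $\Delta_B\ge2$. By (a), $H(1,B-1)<0$, so $J(1,B-1)<c$. Also $m(2,B)\le(1-\lambda)c$. Hence $x_B<c$ by \eqref{clamp}, and $\sum_{q=1}^{B-1}\varepsilon_q\ge y_1-x_B>0$. By \eqref{harnack}, all of $d_1,\dots,d_{B-1}$ are positive.

\emph{Step 4: the product formula.} Let $[\ell,r]\subseteq[1,B-1]$ be an interval of levels with a common threshold $j$, where $2\le j\le N$. For $\Delta\ge j$ and $\ell<q\le r$, \eqref{Mrec} shows that $\eta(\Delta,q)=M(\Delta+1,q)-M(\Delta,q)$ satisfies
\[
\eta(\Delta,q)=p\big[(1-\lambda)\eta(\Delta+1,q-1)+\lambda\eta(\Delta+1,q)\big].
\]
Since $\eta$ vanishes at ages $\Delta\ge N$, fewer than $N$ iterations of this identity give
\[
M(\Delta,q)=y_q\qquad\text{for }\Delta\ge j\text{ and }\ell+N\le q\le r .
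\]
Now apply the first rule in \eqref{Mrec} $j-1$ times. For $\ell+N\le q\le r-j+1$ it gives $x_q=\E\,y_{q+S}$, where $S$ is $\mathrm{Binomial}(j-1,\lambda)$. Substituting this into \eqref{yrec} at level $q+1$, we obtain
\[
y_{q+1}=\E\,y_{q+\xi_j},\qquad \ell+N\le q\le r-j .
\]
In terms of differences, this is
\[
\Pr\{\xi_j=0\}\,d_q=\sum_{i=1}^{j-1}\Pr\{\xi_j>i\}\,d_{q+i}.
\]
Put $u_q=d_qz_j^{-q}$. By \eqref{root}, the last equation expresses $u_q$ as a convex combination of $u_{q+1},\dots,u_{q+j-1}$. By downward induction, every $u_q$ with $\ell+N\le q\le r-j$ lies between the minimum and the maximum of $u_{r-j+1},\dots,u_{r-1}$.

By \eqref{harnack}, values of $u$ at levels a bounded distance apart are comparable. This covers the highest $j$ and the lowest $N$ levels of $[\ell,r]$, and it covers the whole interval if $\ell+N>r-j$. Hence $u_q\asymp u_\ell$ on $[\ell,r]$, which means $d_q\asymp d_\ell z_j^{q-\ell}$. The levels $1,\dots,B-1$ split into at most $N$ such intervals, and \eqref{harnack} links consecutive intervals. This proves \eqref{product} and completes (b).

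\emph{Step 5: part (c).} For $1\le q\le B-1$, use Lemma \ref{L2} and $\varepsilon_q\asymp d_q$. For $q=0$, use also $y_0=y_1$ and $\varepsilon_0=y_1-x_1\le\varepsilon_1$.

Let $q=B$. If $\Delta_B\ge2$, then $\varepsilon_B=d_B=O(d_{B-1})$ and $y_{B-1}-y_B=d_{B-1}$. The claim follows from Lemma \ref{L2}, because $e(j,\cdot)$ is $3$-Lipschitz. If $\Delta_B=1$, then \eqref{level} with $j=1$ and $q=B$ gives
\[
g\ge A_1+(1-\lambda)x_B=\Lambda_1(x_B)\ge\Lambda_1(y_{B-1})-\varepsilon_{B-1}.
\]
Together with the first part of \eqref{two} at level $B-1$, this gives $e(1,y_{B-1})\le3\varepsilon_{B-1}=O(d_{B-1})$.

Finally, $e(j,w)\ge\Lambda_j(w)-\Lambda_i(w)$ for all $i\ge1$ and $w\in[0,c]$. Taking $i=j\pm1$ and using \eqref{cross} with $j\le N$ gives \eqref{window}. For $j=1$ the lower bound is trivial.

\emph{Step 6: part (d).} By (c) at $q=1$, we have $D^*-D(c)=O(d_1)$. Since $d_1\le c$, the first assertion follows.

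For the second, suppose $e_1>0$. If $\Delta_B=1$, then (c) gives $e_1=O(d_{B-1})$. If $\Delta_B\ge2$, then $y_{B-1}=d_{B-1}+d_B=O(d_{B-1})$, so
\[
D^*-D(0)\le D^*-D(y_{B-1})+y_{B-1}=O(d_{B-1}).
\]
The left side is positive, because $D$ has slope $1-\lambda>0$ on $[0,w_1]$. In both cases $d_{B-1}$ is bounded below by a positive constant, and it is at most $c$.

\subsection{Proof of Lemma \ref{L4}}\label{A4}

If $j=1$, then $N=1$ and $n_2=0$. Let $j\ge2$, so that Lemma \ref{L3} applies. Let $[\ell,r]$ be the set of levels in $[1,B-1]$ with threshold $j+1$. We may assume $\ell<r$. We bound $y_\ell-y_r$ from both sides in terms of $d_\ell$.

For $\ell<q\le r$, \eqref{window} and $c=w_j$ give $d_\ell\le c-y_q=O(d_q)$. Summing over the levels $\ell,\dots,r-1$,
\begin{equation}\label{tie}
(r-\ell)\,d_\ell=O(y_\ell-y_r).
\end{equation}

The thresholds $j$ and $j+1$ prescribe different actions only at age $j$, so $R_j(\ell)=-\mu_j(j)H(j,\ell)$. Since $y_\ell\le w_j$, equations \eqref{approx} and \eqref{cross} give
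\[
R_j(\ell)\le\Lambda_j(y_\ell)-\Lambda_{j+1}(y_\ell)+2\varepsilon_\ell\le2\varepsilon_\ell .
\]
As $H(j,r)<0$, it follows that
\begin{equation}\label{Hsmall}
H(j,r)-H(j,\ell)\le-H(j,\ell)=O(d_\ell).
\end{equation}

Let $G_q=pM(j+1,q)+sx_q-M(j+1,q+1)$, which is nonnegative for $1\le q\le B$ by \eqref{P2}. For $1\le q\le B-1$, two applications of \eqref{clamp} give
\[
M(j+1,q+1)\le p\,m(j+2,q)+s\,m(1,q)\le pM(j+1,q)+s\,m(1,q).
\]
Thus $G_q\ge s\,(x_q-m(1,q))=s\lambda(x_q-x_{q+1})$. By \eqref{Hq},
\[
H(j,q+1)-H(j,q)=(1-\lambda)G_q+\lambda G_{q+1}\ge s\lambda(1-\lambda)(x_q-x_{q+1}).
\]
Summing over $\ell\le q<r$ and using \eqref{Hsmall}, we get $x_\ell-x_r=O(d_\ell)$. Hence
\[
y_\ell-y_r\le\varepsilon_\ell+x_\ell-x_r=O(d_\ell).
\]
Since $d_\ell>0$, comparison with \eqref{tie} gives $r-\ell=O(1)$. Therefore $n_{j+1}\le r-\ell+3=O(1)$.

\end{document}
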